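# Steering the Simplex: Nonnegative Centroid Weights that Make the Nelder-Mead Algorithm Converge on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generic Nelder-Mead algorithm of Nazareth and Tseng lets the weights of the centroid be chosen afresh at each iteration. We ask whether this freedom alone can replace their safeguards. It can, if zero weights are admitted. In every dimension we construct a deterministic, history-dependent weight rule under which all vertices converge to the minimum point, for every strongly convex function with Lipschitz gradient and every nondegenerate initial simplex. The acceptance tests are unchanged and no extra function values are used. The result holds for all coefficients with isometric reflection, including the standard and golden-section ones. No rate is claimed. We also show that the golden-section variant can fail on this class in the plane, both with equal weights and with the value-based weights of Nazareth and Tseng for any parameter $\theta\in[0.01,1]$.

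**Key Words.** Unconstrained minimization, Nelder-Mead algorithm, weighted centroid, golden-section search.

## 1 Introduction

Suppose that a function $f$ of $n$ real variables is to be minimized using only its values. The Nelder-Mead (NM) algorithm [12] maintains a simplex and moves its worst vertex along the line through the centroid of the others. McKinnon [10] showed that the simplices can collapse onto a nonstationary point, even when $n=2$ and $f$ is strongly convex with Lipschitz gradient. Lagarias et al. [9] proved convergence for strictly convex $f$ with bounded level sets when $n=1$. Lagarias, Poonen and Wright [8] proved it for $n=2$, for $C^2$ functions with positive definite Hessian and bounded level sets, after removing the expansion step. Galántai [4] gave conditions in low dimensions under which the simplices converge to a point, which need not be a minimum point.

The known convergent variants in general dimension add something to the method: sufficient decrease tests and restarts [6], fortified descent and angle control [15], frames [13], or grids [1]. Others keep the simplex regular [2]. Nazareth and Tseng [11] introduced coefficients based on the golden ratio, and for $n>1$ they used the safeguards of [15].

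Their formulation contains another control. The centroid may be weighted, with different weights at each iteration. They suggest weights based on function values, and they report that favoring obtuse vertices reduces deformation of the simplex. Randomly perturbed centroids have also helped in experiments [3]. This raises a question that does not seem to have been considered: *can the choice of weights, with nothing else changed, make the algorithm converge?*

We prove that a suitable choice of nonnegative weights does so for all strongly convex functions with Lipschitz gradient (Theorem 1). To our knowledge, this is the first convergence theorem for this class, in arbitrary dimension and from every initial simplex, that leaves all NM steps and acceptance tests intact. It also covers the class of [8], in every dimension and with expansions. The two weight formulas in [11, Note 1] can fail (Theorem 2).

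There are two qualifications. In [11] the weights are bounded below by $\theta/n$ with $\theta>0$, whereas we use the limiting case $\theta=0$. Also, our rule is designed for the proof and is not proposed as a practical method.

The difficulty is that $f$ decides which vertex moves and which step is taken. We do not try to prevent degeneracy. We produce a very short edge, use it to predict the next steps, and thereby turn a face of the simplex toward a prescribed target.

Throughout, $\|\cdot\|$ is the 2-norm and aff denotes affine hull. For $K\ge1$, let $\mathcal F_K$ be the set of functions on $\Re^n$ that are strongly convex with modulus $1/K$, have $K$-Lipschitz gradient, and satisfy $|f(0)|\le K$ and $\|\nabla f(0)\|\le K$. Every strongly convex function with Lipschitz gradient lies in $\mathcal F_K$ for all large $K$. By the Arzelà-Ascoli theorem, $\mathcal F_K$ is compact under locally uniform convergence.

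## 2 The Algorithm and Its Weights

Fix coefficients satisfying
$$0<\gamma<1,\qquad 0<\mu_{oc}<1<\mu_e,\qquad 0<\mu_s<1. \tag{1}$$
The standard values of $(\gamma,\mu_{oc},\mu_e,\mu_s)$ are $(\frac12,\frac12,2,\frac12)$. The golden-section values [11] are $(\alpha^2,\alpha,1/\alpha,\alpha^2)$, where $\alpha=(\sqrt5-1)/2$.

**Algorithm 1** *Start from $n+1$ affinely independent points and repeat the following steps.*

1. **Sort:** *Label the vertices so that their values satisfy $f_1\le\dots\le f_{n+1}$. Among equal values, older vertices come first; the initial vertices are given a fixed order of age.*
2. **Reflect:** *Choose $\omega_1,\dots,\omega_n\ge0$ with sum 1. Put*
$$\bar x=\sum_{i=1}^n\omega_ix_i,\qquad x[\mu]=\bar x+\mu(\bar x-x_{n+1}),\qquad x_r=x[1],\qquad f_r=f(x_r).$$
3. **Accept or expand:** *If $f_r<f_n$, replace $x_{n+1}$ by $x[\mu_e]$ when $f_r<f_1$ and $f(x[\mu_e])\le f_r$, and by $x_r$ otherwise.*
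4. **Contract:** *If $f_n\le f_r<f_{n+1}$, replace $x_{n+1}$ by $x[\mu_{oc}]$, provided its value is at most $f_r$ (outside contraction). If $f_r\ge f_{n+1}$, replace it by $x[-\gamma]$, provided its value is less than $f_{n+1}$ (inside contraction).*
5. **Shrink:** *If the contraction is refused, replace each $x_i$ by $x_1+\mu_s(x_i-x_1)$.*

We call $\bar x$ the *pivot* and say that the worst vertex is *moved about* $\bar x$. A vertex keeps its identity when moved. A *weight rule* determines the pivot from the points evaluated so far and their values.

**Note 1:** The weights proposed in [11, Note 1] are $\omega_i=1/n$ and, when $f_1<f_{n+1}$,
$$\omega_i=(1-\theta)\frac{f_{n+1}-f_i}{\sum_{j=1}^n(f_{n+1}-f_j)}+\frac\theta n. \tag{2}$$
The case $\theta=1$ gives equal weights. The value of $\theta$ reported in [11, Section 7] is $0.01$.

**Note 2:** We predict steps using three facts. If $x_r$ is better than some vertex other than the worst, the step is a reflection or an expansion. If, in addition, $x_r$ is no better than some vertex, it is a reflection. If $x_r$ is no better than the worst vertex, an inside contraction is tried.

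## 3 Searching Along an Edge

Two vertices that are always moved about each other carry out a line search. For the golden-section coefficients, this is essentially the univariate method of [11], except that the other vertices affect the acceptance tests. Part (c) below allows for this. For equal weights, the absence of shrinks in (a) is from [9], and the descent estimate is due to Gao and Han [5].

**Lemma 1** *Let $f\in\mathcal F_K$.*

*(a) No shrink occurs. The worst vertex $w$ is replaced by a point $w'=x[\mu]$ with $f(w')<f(w)$, and the volume is multiplied by $|\mu|$. Unless the step is a reflection,*
$$f(w)-f(w')\ge\kappa\|w-\bar x\|^2, \tag{3}$$
*where $\kappa>0$ depends only on $K$ and the coefficients.*

*(b) A vertex that is moved infinitely often, always about the same point, converges to that point.*

*(c) If two vertices are always moved about each other, and there are infinitely many such moves, then both converge to the minimum point of $f$ on their line. Infinitely many of the moves are not reflections.*

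**Proof.** (a) Convexity gives $f(\bar x)\le f_n$. Strong convexity on $[\bar x,x_r]$ or $[\bar x,w]$ shows that a contraction is accepted and satisfies (3). For an expansion, write $x_r=\lambda w+(1-\lambda)w'$ with $\lambda=(\mu_e-1)/(\mu_e+1)$. Then
$$f(w')\le f_r\le\lambda f(w)+(1-\lambda)f(w')-\frac{\lambda(1-\lambda)}{2K}\|w-w'\|^2,$$
which gives (3). The other assertions are immediate.

(b), (c) Let $d$ be the distance from the vertex to the fixed point, or the distance between the two vertices. Each move multiplies $d$ by $|\mu|$. Consecutive reflections stay in an arithmetic progression, which has finitely many points in a level set. By strict descent, infinitely many moves are not reflections. By (3), $d\to0$ along these moves, and hence along all moves. This proves (b).

In (c), infinitely many moves must therefore be contractions. When $w$ is contracted about $q$, both $f(w)$ and $f(2q-w)$ are at least $f(q)$. The minimum point on the line is then within $d$ of $q$. Thus the larger of the two values, which is nonincreasing, tends to the minimum on the line. ∎

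We will often designate two or more vertices as *working* and the others as *idle*. When an idle vertex is worst, it is moved about the midpoint of two working vertices. This midpoint is kept fixed until a working vertex moves. Its value is strictly below that of the worst working vertex. By Lemma 1(b), a working vertex therefore becomes worst after finitely many idle moves. Idle moves do not affect predictions made from the working vertices by Note 2.

## 4 Steering Toward a Target

This section proves the following result.

**Proposition 1** *Let $K\ge1$, $\epsilon\in(0,1]$ and $p\in\Re^n$ be given at some iteration. There is a rule for the subsequent pivots, using only $K,\epsilon,p$ and the observed data, such that if $f\in\mathcal F_K$, then some vertex eventually has value less than $f(p)+\epsilon$.*

We describe the rule and analyze it together. Assume for contradiction that $f\in\mathcal F_K$ and that all present and future vertices have value at least $f(p)+\epsilon$. Under this assumption every instruction below can be carried out. To define the rule in all cases, we pivot about $x_1$ from the first time that an instruction cannot be carried out.

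From $K$, $p$ and the present $f_{n+1}$ we can compute a ball containing all future trial points and the unit ball about $p$. Let $D$ be its diameter, and let $G\ge1$ bound the gradients of all members of $\mathcal F_K$ on it. Put $\xi=\epsilon/(2nG)$.

We maintain a set $A$ of *active* vertices with $p\in\operatorname{aff}A$. Initially all vertices are active. An active vertex is moved only about a convex combination of active vertices, so its moves preserve $\operatorname{aff}A$. Unless stated otherwise, the working vertices are the active ones.

Whenever $|A|\ge3$ and $p$ is within $\xi$ of $\operatorname{aff}(A\setminus\{v\})$ for some $v\in A$, we remove $v$ from $A$ and replace $p$ by its projection onto that affine hull. We call this a *reduction*. There are fewer than $n$ reductions, so the current target always satisfies
$$f(p)\le f(v)-\epsilon/2\qquad\text{for every vertex }v. \tag{4}$$

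Write $p=\sum_{v\in A}c_vv$ with $\sum c_v=1$. A zero coordinate causes a reduction if $|A|\geq 3$. When $|A|\ge3$ and no reduction is due,
$$|c_v|\,\|v-v'\|>\xi\qquad\text{for distinct }v,v'\in A. \tag{5}$$
Moving an active vertex $w$ to $w'=x[\mu]$ changes the coordinates to
$$c_{w'}=-c_w/\mu,\qquad c_v'=c_v+(1+1/\mu)\,\omega_vc_w\quad(v\ne w). \tag{6}$$
We will use (6) to make a coordinate vanish in situations where $\mu$ can be predicted.

**Lemma 2** *Suppose that $A=\{w,q,z\}$, that $w$ is worst, and that*
$$c_w\ge c_z>0>c_q,\qquad f(q)-f(z)>GD/c_w.$$
*Then one move produces a reduction.*

**Proof.** Put weight $-c_q/(2c_w)\in(0,1)$ on $q$ and the rest on $z$. Then $x_r=z+(z-p)/c_w$. Since $z$ lies between $p$ and $x_r$, (4) gives $f_r>f(z)$. Also $f_r\le f(z)+GD/c_w<f(q)$. The step is a reflection, and $c_q'=0$. ∎

The next lemma is the main device. Most of its proof deals with ties among the function values.

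**Lemma 3** *For each $\eta>0$ there is $\delta>0$, depending only on $\eta,n,K,\epsilon,D,G$ and the coefficients, with the following property. Suppose that $w,q\in A$ are distinct, $w$ is worst, and $\|w-q\|\le\delta$. Suppose that $Z=A\setminus\{w,q\}$ is nonempty, its points are at mutual distance at least $\eta$, and*
$$\operatorname{dist}(q,\operatorname{aff}Z)\ge\eta,\qquad |c_z|\le1/\eta\quad(z\in Z).$$
*Then finitely many moves produce a reduction in each of these cases:*

*(a) two values of $f$ on $Z$ differ by at least $\eta$;*

*(b) $|Z|\ge2$ and $f$ is constant on $Z$;*

*(c) $Z=\{z\}$ and $c_w,c_z>0$.*

**Proof.** Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are positive and depend only on the quantities listed for $\delta$. Put $M=c_w$. By (5), $1/|M|=O(\delta)$. Also $c_q=-M+O(1)$.

In case (a), let $z^+$ and $z^-$ be the worst and best vertices in $Z$. Put $t=\eta/(2GD)\le\frac12$ and $P=(1-t)z^++tz^-$. Then
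$$f(z^-)+\eta/2\le f(P)\le f(z^+)-t\eta.$$
Move $w$ about $\omega q+(1-\omega)P$, where $\omega=-c_q/(2M)=\frac12+O(\delta)$. Since $x_r=P+O(\delta)$, we have $f(z^-)<f_r<f(z^+)$ for small $\delta$. The step is a reflection and $c_q'=0$.

In cases (b) and (c), let $\ell$ be the value of $f$ on $Z$. Since $w$ is worst, $f(q)\ge\ell-G\delta$. In case (c), either Lemma 2 applies and we are done, or $f(q)\le\ell+O(\delta)$.

Let $z$ be the first vertex of $Z$ in the sorted order. In case (c), put $P=z$. In case (b), take another $z'\in Z$ and put
$$P=\zeta z+(1-\zeta)z',\qquad \zeta=(1-\gamma)/2.$$
Let $\varphi(s)=f(q+s(P-q))$. By strong convexity, $\varphi(s_*)\le\ell-\Delta$ with $\Delta\gtrsim1$, where $s_*=1$ in case (b) and $s_*=\frac12$ in case (c). Consequently, if $0\le s\le s_*$ and $\varphi(s)\ge\ell-\Delta/2$, then
$$s_*-s\ge\frac{\Delta}{2GD},\qquad \varphi'(s)\le-\frac\Delta2. \tag{7}$$

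Choose $t>0$ small, and then $\delta$ small compared with $t^2$. Call $w$ and $q$ *the pair*. First move $w$ about $(1-t)q+tP$. Then proceed as follows until $z$ has been moved:

- a member of the pair is moved about the other member;
- a vertex of $Z\setminus\{z\}$ is moved about $z$;
- $z$ is moved about the newer member of the pair.

*Motion of the pair.* Using the original positions of $w$ and $q$, put
$$y_j=q+j\,[\,2t(P-q)+q-w\,].$$
For $2tj\le1$ we have $f(y_j)=\varphi(2tj)+O(\delta/t)$. Let $J\ge1$ be the first index with $f(y_J)<\ell$. Then $2tJ\le s_*$, and $\varphi\ge\ell-O(t)$ on $[0,2tJ+O(t)]$. For small $t$ this interval does not reach $s_*$, and (7) holds on it.

As the pair advances through this interval, each reflected point is therefore better than both members. So each move is a reflection or an expansion. The first $J-1$ moves are reflections to $y_1,\dots,y_{J-1}$, since these points have value at least $\ell$. No vertex of $Z$ moves before the $J$th move of the pair, since $f(y_{j-2})>f(y_{j-1})\ge\ell$ for $2\le j\le J$.

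Move $J$, and move $J+1$ if it occurs, give values below $\ell$. Thus the pair makes at most $J+1$ moves before $z$ moves. From move $J$ onward, the members are at distance $\asymp t$ from each other, their values are $\ell+O(t)$, and the newer one is better. By (7), their distances from $\operatorname{aff}Z$ are $\gtrsim1$.

*Motion of $Z$.* A vertex of $Z\setminus\{z\}$ has the same value as its pivot $z$. By strict convexity it undergoes an inside contraction, and by (3) its value falls by $\gtrsim1$. The tie-breaking rule makes each of these vertices move exactly once before $z$. When $z$ is moved about a member $T$ of the pair,
$$f(2T-z)\ge2f(T)-\ell+\|T-z\|^2/K>\ell.$$
This too is an inside contraction, and the value falls by $\gtrsim1$.

*The coordinates.* Let the first move have coefficient $\mu\in\{1,\mu_e\}$, and put $\beta=1+1/\mu$. By (6), this move adds a total of $\beta tM$ to the coordinates on $Z$, in the proportions defining $P$. Until $z$ moves, the coordinates of the pair have the constant sum $\Sigma=-\beta tM+O(1)$.

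If the member due to move has coordinate $c$, and its move has coefficient $\mu$, then the other member acquires coordinate $c/\mu+\Sigma$. Before move $J$, the coordinate in question is $(1-2t(J-1))M+O(1/t)$. Its ratio to $M$ is $\asymp1$ by (7). At most two more moves follow, so finally the older member has a coordinate whose ratio to $M$ is $\asymp1$. The move of $z$ does not change this coordinate.

In case (c), we end with $c_z/M\asymp t$. In case (b), just before $z$ moves,
$$c_z=\beta tM\,[\zeta-(1/\gamma-1)(1-\zeta)]+O(1)=-\frac{1-\gamma}{2\gamma}\,\beta tM+O(1).$$
Its move divides this by $\gamma$, so we end with $-c_z/M\asymp t$.

*The last move.* Rename the older and newer members of the pair $w$ and $q$. Now $w$ is the worst active vertex and $f(q)-f(z)\gtrsim1$. In case (c), Lemma 2 applies.

In case (b), put weight $\omega=-c_z/(2c_w)\asymp t$ on $z$ and the rest on $q$. Then $x_r-q=(q-w)+2\omega(z-q)=O(t)$. Since $f(q)<f(w)$, we have $\nabla f(q)^T(q-w)\le O(t^2)$. Convexity gives $\nabla f(q)^T(z-q)\le f(z)-f(q)$. Hence
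$$f_r\le f(q)-2\omega\,(f(q)-f(z))+O(t^2)<f(q).$$
Also $f_r\ge f(q)-O(t)>f(z)$. The step is a reflection and $c_z'=0$. ∎

The hypotheses of Lemmas 2 and 3 involve only observed data. We say that Lemma 3 *applies* if its hypotheses hold for some $\eta\in\{1,\frac12,\frac13,\dots\}$. It remains to bring about these hypotheses.

**Lemma 4** *If $|A|\ge4$, finitely many moves produce a reduction.*

**Proof.** Take two disjoint pairs of active vertices as the working vertices, and move each about its partner. Move idle vertices about the midpoint of the pair that does not contain the worst working vertex. Invoke Lemma 3 as soon as it applies.

We allow one exceptional move. The lines of the two pairs are at a distance $r>0$. Let $\tau>0$ be small in terms of $r,K,G$ and the coefficients. Suppose that both pairs have length at most $\tau$, that the difference quotient of $f$ along each has absolute value at most $\tau$, and that the four values differ by at most $\tau$. The first time this holds with a working vertex $w$ worst, move $w$ about a vertex $b$ of the other pair.

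Let $q$ be the partner of $w$. Whatever the step,
$$w'-q=(1+\mu)(b-q)+\mu(q-w),\qquad 1+\mu\ge1-\gamma.$$
So the new line of this pair passes within $O(\tau)$ of $(q+b)/2$. The minimum of $f$ on it is at most $f(b)-r^2/(8K)+O(\tau)$. On the other line the derivative at $b$ is $O(\tau)$, so the minimum is at least $f(b)-O(\tau^2)$. We choose $\tau$ so that these bounds separate the two minima.

Suppose that no reduction occurs, so that Lemma 3 never applies. If both pairs move infinitely often, Lemma 1(c) shows that each converges to the minimum point on its final line. Both minima then equal $\lim f_{n+1}$. This is impossible after the exceptional move. Without that move, it would trigger the move.

Thus one pair is eventually fixed. From then on the idle vertices are moved about its midpoint, whose value is less than $\lim f_{n+1}$. By Lemma 1(b), they too are eventually fixed.

Let $Z$ consist of the active vertices outside the moving pair. Their positions and coordinates no longer change. The moving pair converges to a point of its line, and this line is disjoint from $\operatorname{aff}Z$. Hence case (a) or (b) of Lemma 3 eventually holds with a fixed $\eta$, a contradiction. ∎

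A triangle has no two disjoint edges, so it needs another argument. The move (iii) below is an affine counterpart of favoring the obtuse vertex, as in [11, Section 7].

**Lemma 5** *If $|A|=3$, finitely many moves produce a reduction.*

**Proof.** Put $d_0=\xi/(2\mu_e)$. If no active edge is longer than $d_0$, then (5) gives $|c_v|>2\mu_e$ for all $v\in A$. Since the coordinates sum to 1, two of them have one sign and the third has the other. Call the third vertex *odd*. When an active vertex is worst, use the first applicable instruction.

(i) If an active edge is longer than $d_0$, make its ends the only working vertices. Move them about each other until one such move is not a reflection.

(ii) If Lemma 2 or Lemma 3 applies, invoke it.

(iii) If the worst vertex is not odd, move it about the odd vertex.

(iv) If the worst vertex $w$ is odd, let $a,b$ be the others, with $|c_b|\le|c_a|$. Put weight $|c_b|/(2|c_w|)$ on $b$ and the rest on $a$.

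Suppose that no reduction occurs, so that (ii) is never used. By Lemma 1, each use of (i) terminates and lowers the sum of the vertex values by at least $\kappa d_0^2$. We may therefore start after its last use.

*A potential.* Let $\Phi$ be the area of the active triangle times the product of the two coordinates of like sign. Let $q$ be odd, let $v,v'$ be the other vertices, and let $\vartheta$ be the angle at $q$. The distance from $p$ to the line $qv$ is $|c_{v'}|\,\|v'-q\|\sin\vartheta$, and it exceeds $\xi$. Together with (5), this gives
$$\xi<|c_v|\,\|v-q\|\le2\Phi/\xi. \tag{8}$$
In particular, $\Phi>\xi^2/2$.

Consider (iv). If $c_w>0$, then $w$ is a strict convex combination of $p,a,b$, and by (4) it cannot be worst. So $c_w=-N$ with $N=c_a+c_b-1>2\mu_e$. We find $x_r=(p+(N-1)a)/N$, whence $f_r<f(a)$. A reflection would give $c_b'=0$, so the step is an expansion. The new coordinates of like sign are $N/\mu_e$ and $c_b(1-1/\mu_e)/2$. Thus $\Phi$ is multiplied by
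$$(1-1/\mu_e)\,N/(2c_a)\le1-1/\mu_e.$$

Consider (iii), with $w$ worst, $q$ odd and $z$ the third vertex. An inside contraction divides $c_w$ by $\gamma$ and preserves $c_z$, the signs, and $\Phi$. For a step with $\mu>0$, put $X=|c_w|/\mu$, $Y=|c_z|$ and $\sigma=\operatorname{sign}c_z$. Then $X,Y\ge2$. The new coordinates of like sign have absolute values
$$(Y,\ X-Y+\sigma)\qquad\text{or}\qquad(X,\ Y-X-\sigma). \tag{9}$$
The old $\Phi$ equals $XY$ times the new area. So $\Phi$ is multiplied by at most $1-\min\{X,Y\}/(2\max\{X,Y\})$.

Thus $\Phi$ is nonincreasing and bounded away from zero. Instruction (iv) is used finitely often, and we start after its last use. Moreover,
$$\text{for each }R>1,\text{ only finitely many moves have }\mu>0\text{ and }1/R\le c_w/c_z\le R. \tag{10}$$

*Short edges.* Let $U$ be the larger absolute value of the two coordinates of like sign. If $U$ were bounded, (10) would eventually leave only inside contractions, and these make $U$ unbounded. So $U$ is unbounded.

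Consider the moves at which $U$ reaches a new record. By (9), each is a contraction with $|c_w|\ge\mu_0|c_z|$, where $\mu_0=\min\{\gamma,\mu_{oc}\}$. Along these moves $|c_w|\to\infty$, and so $\|w-q\|\to0$ by (8).

We claim that $\|z-q\|\to0$ along them as well. Otherwise, pass to a subsequence on which $\|z-q\|$ is bounded away from zero. By (8), $c_z$ is bounded there. At a late such move with $c_w,c_z>0$, Lemma 3(c) would apply. If instead $c_w,c_z<0$, then
$$|c_w|\,x_r=p+|c_z|\,z+(|c_w|-|c_z|-1)\,q.$$
For large $|c_w|$, convexity and (4) give $f_r<f_n$, so the move is not a contraction. This proves the claim.

*Conclusion.* At a contraction, the minimum point on the line $wq$ is within $\|w-q\|$ of $q$. Hence $\nabla f(q)^T(w-q)$ and $f(w)-f(q)$ are both $O(\|w-q\|^2)$. Along the record moves, (4) and (8) give
$$-\epsilon/2\ge\nabla f(q)^T(p-q)=c_w\nabla f(q)^T(w-q)+c_z\nabla f(q)^T(z-q)=c_z\,(f(z)-f(q))+o(1).$$
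If $c_z<0$, then
$$c_z(f(z)-f(q))\ge-|c_w|\,(f(w)-f(q))/\mu_0\to0,$$
which is incompatible with the previous inequality. So every late record move has
$$c_w\ge\mu_0c_z>0,\qquad f(q)-f(z)\ge\epsilon/(3c_z).$$

Start at such a move. Lemma 2 applies as soon as $c_w/c_z\ge1+3GD/\epsilon$. Until then, (10) forces the move to be an inside contraction. This preserves $q$, $z$ and $c_z$, and divides $c_w$ by $\gamma$. The next active vertex to move is again $w$, because $q$ is odd and $z$ is better than $q$. Hence Lemma 2 applies after finitely many moves, a contradiction. ∎

**Proof of Proposition 1.** Lemmas 4 and 5 lead to $|A|=2$. Move these two vertices about each other. By Lemma 1(c), their values tend to the minimum of $f$ on a line containing the current target. This contradicts (4). ∎

## 5 A Termination Criterion and the Weight Rule

The value $f(p)$ is not evaluated, and a valid $K$ is not known. We therefore stop steering when the following condition holds, where $p$ is the original target:
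$$f_1<g(p)+\epsilon\quad\text{for every }g\in\mathcal F_K\text{ that agrees with all values observed so far.} \tag{11}$$
The condition holds vacuously if there is no such $g$.

**Lemma 6** *Under the rule of Proposition 1, condition (11) holds after finitely many iterations, whether or not $f\in\mathcal F_K$.*

**Proof.** Let $C_k$ be the set of $g\in\mathcal F_K$ that agree with the data through iteration $k$ and satisfy $g(p)+\epsilon\le f_1$ at that iteration. These sets are compact. They are nested because $f_1$ is nonincreasing. If none is empty, they have a common member $g$. Since the rule is deterministic, it generates the same run on $g$ as on $f$. No vertex of this run has value below $g(p)+\epsilon$, contrary to Proposition 1. ∎

By the interpolation theorem of Taylor, Hendrickx and Glineur [14, Theorem 4], checking (11) for $K>1$ is a finite-dimensional convex feasibility problem. It requires no evaluation of $f$. We do not use this fact in the proofs.

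Our targets are the trial points of compass search [7]. Let $e_1,\dots,e_n$ be the coordinate vectors.

**Algorithm 2** *Run Algorithm 1, choosing the weights in cycles $j=2,3,\dots$ as follows.*

1. *Perform one iteration with equal weights. Let $u_j$ be the best vertex.*
2. *For each of the $2n$ targets $p=u_j\pm e_i/j$ in turn, follow the rule of Proposition 1 with $K=j$ and $\epsilon=1/j^2$ until (11) holds.*
3. *Let $v_j$ be the best vertex. While $f_{n+1}>f(v_j)+1/j$, use the pivot $v_j$.*

## 6 Convergence

**Theorem 1** *Let $n\ge1$ and let the coefficients satisfy (1). Assume that $f$ is strongly convex on $\Re^n$ with Lipschitz gradient. Then, from any nondegenerate initial simplex, all vertices generated by Algorithm 2 converge to the minimum point of $f$.*

**Proof.** Step 2 terminates by Lemma 6, and Step 3 by Lemma 1(b). Thus every cycle is completed.

Choose $K_0$ with $f\in\mathcal F_{K_0}$. For $j\ge K_0$ we may take $g=f$ in (11). This gives
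$$f(u_{j+1})\le\min_{i,\pm}f(u_j\pm e_i/j)+\frac1{j^2}\le f(u_j)-\frac{\|\nabla f(u_j)\|_\infty}{j}+\frac{K_0/2+1}{j^2}.$$
Summation shows that $\liminf\|\nabla f(u_j)\|_\infty=0$. By strong convexity and monotonicity, $f(u_j)\to\min f$.

At the end of cycle $j$ we have $f_{n+1}\le f(u_j)+1/j$. Since $f_{n+1}$ is nonincreasing, it tends to $\min f$. Strong convexity now gives convergence of every vertex. ∎

The proof is unchanged if Step 1 performs any positive finite number of ordinary NM iterations.

The theorem also holds for $C^2$ functions with positive definite Hessian and bounded level sets, the class of [8]. Indeed, the minimum point and all trial points then lie inside some ball $\|x\|\le R$. On this ball, $f$ agrees with $\chi f+C\max\{\|x\|-R,0\}^2$, where $\chi$ is a smooth compactly supported function equal to 1 for $\|x\|\le R+1$. For large $C$, the latter function satisfies the assumptions of Theorem 1.

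We next show that the weights (2) do not suffice. The example adapts McKinnon's construction [10], with a correction term that makes the weights exactly constant.

**Theorem 2** *Take $n=2$, the golden-section coefficients, and the weights (2) with any $\theta\in[0.01,1]$. There are a strongly convex function with Lipschitz gradient and a nondegenerate initial triangle for which Algorithm 1 converges to a nonstationary point.*

**Proof.** Here $\gamma=\alpha^2$. Consider the equation
$$\frac{\lambda-\gamma/\lambda}{1-\gamma}=(1-\theta)\frac{1-\lambda^2}{2-\lambda^2}+\frac\theta2. \tag{12}$$
At $\lambda=\gamma^{1/3}$, the left side is below $0.3222$ and the right side is above $0.3231$. At $\lambda=1$, the left side is the larger. So there is a solution $\lambda\in(\gamma^{1/3},1)$. Let $\omega\in(0,\frac12]$ be the common value.

The numbers $\lambda$ and $\nu=-\gamma/\lambda$ are the roots of $X^2=(1-\gamma)\omega X+\gamma$, and $|\nu|<\lambda^2$. Put $a_k=(\lambda^k,\nu^k)$. Take a smooth function $\chi$ supported in $(\lambda^{1/2},\lambda^{-1/2})$ with $\chi(1)=1$, and define
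$$\psi(s)=-\sum_{k\ge0}(\nu^k+\nu^{2k})\,\chi(s/\lambda^k).$$
The terms have disjoint supports and uniformly bounded second derivatives. Thus $\psi$ has a Lipschitz derivative, and it vanishes for $s\le0$. For sufficiently large $C\ge2$, the function
$$f(s,y)=C\max\{s,0\}^2+\frac{2C}{(1-\lambda)^2}\min\{s,0\}^2+\psi(s)+y+y^2$$
is strongly convex with Lipschitz gradient. It satisfies $f(0)=0$, $f(a_k)=C\lambda^{2k}$ and $\nabla f(0)=(0,1)^T$.

On the triangle $\{0,a_{k+1},a_k\}$, formulas (2) and (12) give $\bar x=\omega a_{k+1}$. The first coordinate of $x_r$ is at most $-(1-\lambda)\lambda^k$, and the second is at least $-2\lambda^{2k}$. Hence $f_r\ge(2C-2)\lambda^{2k}\ge f(a_k)$. The step is an inside contraction to $(1-\gamma)\omega a_{k+1}+\gamma a_k=a_{k+2}$. Starting from $\{0,a_1,a_0\}$, the triangles therefore converge to $0$. ∎

## 7 Some Remaining Questions

Zero weights are used to keep a pair of vertices on a fixed line and to keep the target in the active face. We do not know whether a single $\theta>0$ permits a convergent rule for the whole class of Theorem 1, even when $n=2$. Nor do we know whether a rule that depends only on the current simplex and its values can succeed. Finally, our proof gives no bound on the length of a cycle, so the best rate attainable through the weights remains open.
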